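# How Many Labels Does One Attention Layer Need to Detect Communities? A Sharp Answer Down to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained graph neural networks have been observed to detect communities in sparse graphs down to the Kesten–Stigum threshold, using many layers. We show that one attention layer with a shortest-path positional encoding is enough, and we determine how many labels it needs. Consider the two-class stochastic block model with $n$ nodes, constant average degree $d$, edge correlation $\lambda$ with $d\lambda^2>1$, and $k=o(n)$ revealed labels. The critical number of labels is
$$k_*=n^{2\log(1/|\lambda|)/\log d}.$$
When $k\gg k_*$, gradient descent from zero initialization on a single graph, without knowledge of $d$ or $\lambda$, attains a limiting accuracy $A_*\ge 1-1/(2d\lambda^2)$. No rule based on the counts of nodes and revealed labels at each distance does better. When $k\ll k_*$, every such rule has accuracy tending to $1/2$. The proof identifies the gradient of the positional encoding with a winning margin and follows this margin by an exact martingale identity until the neighborhood fills the graph.

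## 1 Introduction

The sparse stochastic block model (SBM) is a demanding test for graph learning because its limit is known exactly. Two communities can be detected if and only if $d\lambda^2>1$, the Kesten–Stigum (KS) condition (Mossel et al., 2015, 2018; Massoulié, 2014). Chen et al. (2019) found experimentally that trained graph neural networks (GNNs) with 30 layers reach this limit. Their analysis of training rests on concentration assumptions whose behavior on the SBM they left open.

A Graph Transformer (GT) with a shortest-path distance (SPD) bias (Ying et al., 2021) sees the whole graph in one layer. However, it sees each labeled node only through a distance, and typical distances within and between communities agree to leading order. This raises two questions.

- *Can a network of bounded depth, trained by gradient descent on a vanishing fraction of labels, reach the KS threshold?*
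- *How many labels are needed to recover a node's community from its distances to labeled nodes?*

To our knowledge, both were open. Our starting point is an idea of Li et al. (2024): the gradient of an SPD bias is governed by the *average winning margin* of the vote at each distance, so training discovers a *core neighborhood*. Their data model assumes such a neighborhood. We prove that one emerges in the SBM and compute how much information it carries. There are three contributions.

**First, a trained one-layer GT reaches the KS threshold.** The guarantee covers every constant degree, both homophilous and heterophilous graphs, and a polynomially small fraction of labels.

**Second, its label complexity and accuracy are optimal among distance-based rules.** The lower bound allows any width, any number of heads and any readout. It matches the upper bound with no logarithmic gap.

**Third, we characterize the learned encoding.** Its parameters concentrate at distance $\log_d n+O(1)$, where neighborhoods contain a positive fraction of the graph and are far from being trees.

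## 2 Related Works

**Learning theory of GTs.** Li et al. (2024) analyze a shallow GT when a constant fraction of nodes is discriminative and labels follow a vote at one distance. Luo et al. (2024) extend this to hierarchical distances. We borrow the link between gradients and margins, but use none of their theorems.

**GNNs on sparse block models.** Baranwal et al. (2023) derive a classifier that weights evidence by distance. Baranwal (2026) shows that the benefit of increasing its radius changes at the KS threshold. These results concern prescribed weights, locally tree-like neighborhoods and an informative feature at every node.

**Few labels.** Majority voting on trees succeeds above the threshold (Kesten and Stigum, 1966; Evans et al., 2000). Kanade et al. (2014) use such census results to show that an arbitrarily small fixed fraction of labels then permits local recovery. They also show that a vanishing fraction is useless when $d\lambda^2<1$. With a fixed fraction, a one-hop vote beats chance even below the threshold (Sheng and Strohmer, 2022), so our first question concerns $k=o(n)$. These works do not determine the necessary order of $k$.

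**Clustering by distances.** Stephan and Massoulié (2019) and Abbe et al. (2020) reach the threshold using eigenvectors of distance-based matrices, at a radius that is a small multiple of $\log n$. Bhattacharyya and Bickel (2014) propose spectral clustering of geodesic distances, and Loomba and Jones (2021) derive analytic approximations to their distribution. Closest to our second question, Reittu et al. (2018) cluster nodes by their distances to reference nodes. Their heuristic estimate of the gap between within-class and between-class distances anticipates the polynomial scale found here (see also Fiorucci, 2019, §4.5).

## 3 Problem Formulation and Learning Algorithm

Let $G$ be a graph on $[n]$ with labels $y_v\in\{\pm1\}$. The labels of a set $\mathcal L$ of *seeds* are revealed. We encode distances up to a cutoff $Z$ by
$$p_{uv}=\big(\mathbb 1\{\operatorname{dist}(u,v)\le z\}\big)_{z=1}^Z .$$
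The network attends to the seeds:
$$F_b(u)=\sum_{v\in\mathcal L\setminus\{u\}}\operatorname{softmax}_v\big(\langle b,p_{uv}\rangle\big)\,(y_v-\bar y_u),\qquad b\in\mathbb R^Z. \tag{1}$$
Here $\bar y_u$ is the mean label on $\mathcal L\setminus\{u\}$, which is the output of a second head with uniform attention. An empty sum is zero. Distance $z\le Z$ receives the bias $b_z+\dots+b_Z$, so (1) uses the ordinary SPD bias in cumulative coordinates. The prediction is $\hat y_u=\operatorname{sgn}F_b(u)$, with ties broken by a fair coin.

**Training algorithm.** Starting from $b^{(0)}=0$, run $T$ steps of gradient descent with step size $\eta$ on the hinge loss
$$\frac1{|\mathcal L|}\sum_{u\in\mathcal L}\max\{0,\,1-y_uF_b(u)\}.$$
The *accuracy* is $\mathbb P(\hat y_o=y_o)$ for a uniformly random node $o$.

## 4 Theoretical Results

### 4.1 Theoretical Insights

**(P1) The vote improves until the graph is exhausted.** At distance $z$ there are about $d^z$ nodes, and their margin is of order $|d\lambda|^z$. With a fraction $k/n$ revealed, the squared signal-to-noise ratio is $(k/n)(d\lambda^2)^z$. Growth stops near $z=\log_d n$, where this ratio is $k/k_*$.

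**(P2) Training finds this distance.** The gradient is proportional to the cumulative margin, which peaks there. It also supplies the alternating signs needed when $\lambda<0$.

**(P3) Other uses of distance cannot help.** The information in all distances together is only a constant multiple of the information at the peak.

### 4.2 Data Model Assumptions

Fix $d>1$ and $\lambda\in(-1,1)$. Put $\mu=d\lambda$ and assume $\theta:=d\lambda^2>1$. Labels are independent and uniform. Given the labels, each edge $uv$ is present independently with probability $(d+\mu y_uy_v)/n$. Each node is a seed independently with probability $\gamma=k/n\to0$. Write
$$h=\lfloor\log_dn\rfloor,\qquad \varepsilon=\mu^h/n,\qquad \beta=\frac{2\log(1/|\lambda|)}{\log d}\in(0,1),\qquad k_*=n^\beta .$$
Then $\varepsilon^2\asymp1/k_*$ and $\theta^h\asymp n/k_*$.

**Definition 4.1 (Margins).** Let $\mathcal N_z(u)$ be the *shell* of nodes at distance $z$ from $u$, including $z=\infty$. Define
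$$I_z(u)=|\mathcal N_z(u)|,\qquad \Delta_z(u)=\sum_{v\in\mathcal N_z(u)}y_v .$$
For finite $z$, put $B_z=\sum_{i\le z}I_i$ and $M_z=\sum_{i\le z}\Delta_i$. We omit the argument when $u=o$. Following Li et al. (2024), the average winning margin is $\bar\Delta(z)=\frac1n\sum_uy_u\Delta_z(u)$, and the core distance $z_m$ maximizes it over $1\le z\le Z$.

The local limit of the graph is a tree in which each node has $\mathrm{Poisson}(d)$ children, each keeping its parent's label with probability $(1+\lambda)/2$. On this tree the limits $W=\lim B_r/d^r$ and $Y=\lim M_r/\mu^r$ exist (Lemma B.1). Set
$$A_*=\mathbb P(y_oY>0)+\tfrac12\mathbb P(Y=0).$$

### 4.3 Main Theoretical Results for Graph Transformers

**Theorem 4.2 (Training reaches the KS threshold).** Suppose that $k/k_*\to\infty$, and that $\eta>0$, $T\ge1$ and $Z$ satisfy
$$Z-h\to\infty,\qquad Z=n^{o(1)},\qquad \eta T=o(\sqrt{k_*}/Z^2).$$
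Then the accuracy of $F_{b^{(T)}}$ converges to $A_*$, and $A_*\ge1-1/(2\theta)$. This holds both on the training graph and on an independent graph from the same model with its own seeds.

**Remark 1 (No model knowledge).** The choices $Z=\lceil\log^2n\rceil$, $\eta=1$ and any polylogarithmic $T$ work for all $d,\lambda$. For example, when $d=16$ and $\lambda=\pm1/2$, any $k\gg\sqrt n$ gives limiting accuracy at least $7/8$.

### 4.4 Can Another Distance-Based Model Do Better?

Let $L_z^\pm$ be the number of seeds with label $\pm1$ in $\mathcal N_z(o)$. A *distance rule* is any randomized function of
$$\Pi=(I_z,L_z^+,L_z^-)_{z\in\{1,2,\dots,\infty\}}.$$
The function may depend on $n,k,d,\lambda$ and on training data independent of the test instance.

This class contains every one-layer GT whose tokens are the revealed labels (blank for $o$ and for non-seeds) and whose positional encoding is a function of SPD. It also contains geodesic nearest-neighbor and kernel voting.

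**Theorem 4.3 (Matching lower bounds).** There is $C=C(d,\lambda)$ such that, for all large $n$, every distance rule satisfies the following.

(a) Its accuracy is at most $\frac12+C\sqrt{k/k_*}$. This remains true if it is also given $G$ and $o$, without the locations of the seeds.

(b) Its accuracy is at most $A_*+o(1)$.

**Remark 2 (Comparison with message passing).** The radius-$\ell$ ball contains a seed with probability at most $C\gamma d^\ell$. If it contains none, it is independent of $y_o$ by symmetry. For $k=n^a$ with $\beta<a<1$, message passing along edges therefore needs $(1-a)\log_dn-O(1)$ layers to beat chance by a constant. One attention layer suffices once distances have been computed.

### 4.5 What Does the Positional Encoding Learn?

For $x\ge0$, let
$$f(x)=1-e^{-dx},\qquad \varphi(x)=\lim_{i\to\infty}f^{\circ i}(x/d^i),\qquad H(x)=\prod_{i\ge0}\big(1-\varphi(x/d^i)\big).$$

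**Lemma 4.4 (The core neighborhood).** Under the assumptions of Theorem 4.2, $z_m=\log_dn+O_P(1)$. Along any subsequence with $d^h/n\to s$, put
$$g_j=\mu^j\,\mathbb E\big[y_oY\,H(sd^jW)\big],\qquad j\in\mathbb Z .$$
Then $\mu^jg_j>0$, $\sum_{|j|>J}|g_j|\le C/J$ for $J\ge1$, and
$$\sum_{z=1}^Z\Big|\frac{b^{(T)}_z}{\eta T\varepsilon}-g_{z-h}\Big|\to0\quad\text{in probability}.$$

### 4.6 Proof Sketch

Explore the graph from $o$ one shell at a time. The conditional expectation of $\sum_vy_v$ is a martingale, and writing it out gives
$$M_{z+1}\approx\mu\,(1-B_{z+1}/n)\,M_z$$
with a martingale error. Above the threshold, the signal outgrows this error. The margin grows by a factor $|\mu|$ per step until the ball is macroscopic, and eventually contracts. Near the peak, $M_z/\mu^z$ is approximately a positive multiple of $Y$.

Training gives $b_z$ the sign of $\mu^z$ near the peak, so the network outputs $\operatorname{sgn}Y$. For the converse, the squared Hellinger distance between the laws of $\Pi$ under $y$ and $-y$ is at most $16\gamma\sum_z\Delta_z^2/I_z$, whose mean is $O(k/k_*)$.

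## 5 Conclusion, Limitation, and Future Work

One trained attention layer detects communities throughout the KS regime, and $k_*$ is the exact order of the number of labels that distance rules need.

Our training theorem updates only the positional parameters and stops while they are small. It controls classification accuracy rather than hinge loss. The converse does not cover weights fitted to the test graph's seeds, or additional structural features of the keys such as degrees. Natural next problems are to treat more classes and to find how the exponent $\beta$ changes with each additional layer.

# APPENDIX

Section A sets up the exploration. Section B states four lemmas and deduces the main results. Section C proves the lemmas. Constants $C,c>0$ depend only on $d,\lambda$, and $n$ is large. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\|\cdot\|_1,\|\cdot\|_\infty$ for vector norms.

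## A Preliminaries

**Local limit.** For fixed $r$, the labeled radius-$r$ balls of two distinct nodes converge jointly, in total variation, to independent copies of the first $r$ generations of the tree (Mossel et al., 2015; van der Hofstad, 2024, Chapter 3). By Chebyshev's inequality and truncation, the node average of an $L^2$-bounded function of these balls converges in probability to its tree expectation. Counting paths also gives $\mathbb EI_z\le d^z$ for every finite $z$.

**The functions $\varphi$ and $H$.** The map $f$ is increasing and $d$-Lipschitz, and $0\le dx-f(x)\le d^2x^2/2$. Hence
$$0\le f^{\circ i}(x/d^i)-f^{\circ(i+1)}(x/d^{i+1})\le x^2d^{-i}/2 .$$
It follows that $\varphi$ exists, is 1-Lipschitz, and satisfies
$$\varphi(dx)=f(\varphi(x))<1,\qquad 0\le x-\varphi(x)\le Cx^2 .$$
Thus $H$ is Lipschitz with values in $(0,1]$. The function $\varphi$ is the familiar epidemic curve (cf. Barbour and Reinert, 2013).

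**Exploration.** Define $d_n,\mu_n$ by
$$1-(d+\sigma\mu)/n=e^{-(d_n+\sigma\mu_n)/n},\qquad\sigma=\pm1 .$$
Then $d_n=d+O(1/n)$, $\mu_n=\mu+O(1/n)$ and $|\mu_n|<d_n$. Put
$$\rho_z=B_z/n,\qquad U_z=n-B_z,\qquad \tau_z=\mu_nM_z/n,\qquad \rho_{-1}=\tau_{-1}=0 .$$

Let $\mathcal F_z$ be generated by $\mathcal N_0,\dots,\mathcal N_z$ and their labels. The only information it gives about a remaining node is that it has no edge to the ball of radius $z-1$. Given $\mathcal F_z$, the remaining labels are therefore independent, with
$$\mathbb P(y_v=\sigma\mid\mathcal F_z)=\frac{e^{-\sigma\tau_{z-1}}}{2\cosh\tau_{z-1}}. \tag{2}$$
A remaining node with label $\sigma$ joins $\mathcal N_{z+1}$ independently with probability
$$1-e^{-(d_nI_z+\sigma\mu_n\Delta_z)/n}\le2dI_z/n. \tag{3}$$

Finally, fix $\nu\in(1/2,1)$ with $d^\nu<|\mu|$. This is possible because $\theta>1$.

## B Key Lemmas and Proof of the Main Theorems

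Write $W_r=B_r/d^r$ and $Y_r=M_r/\mu^r$, on either the graph or the tree.

**Lemma B.1 (The tree).** On the tree, $W_r\to W$ and $Y_r\to Y$ almost surely and in $L^2$, and $\mathbb EW>0$. Moreover:

(a) $\mathbb E[y_oY\mid W]=\kappa W$ for a constant $\kappa>0$.

(b) Almost surely, $Y=0$ if and only if the tree is finite.

(c) The best accuracy $A_r$ for predicting $y_o$ from $(I_0,\dots,I_r,\Delta_r)$ converges to $A_*$, and $A_*\ge1-1/(2\theta)$.

The remaining lemmas concern the graph.

**Lemma B.2 (Recursions).** There are random variables $a_z\in[0,1]$ and $e_z\ge0$ such that, for all $z\ge0$,
$$B_{z+1}\le dB_z+e_{z+1},\qquad |\rho_{z+1}-f(\rho_z)|\le C(M_z/n)^2+e_{z+1}/n, \tag{4}$$
$$|M_{z+1}-\mu a_{z+1}M_z|\le e_{z+1},\qquad 0\le1-\rho_{z+1}-a_{z+1}\le C(M_z/n)^2. \tag{5}$$
We have $\|e_z\|_2\le Cd^{z/2}$, $\|B_z\|_2\le Cd^z$ and $\|M_z\|_2\le C|\mu|^z$. For all $m$ above a constant, the event
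$$\mathcal E_m=\{e_{z+1}\le\max(B_z,m)^\nu\text{ for all }z\ge0\}$$
fails with probability at most $C\exp(-cm^{2\nu-1})$.

**Lemma B.3 (Margins near the peak).** For each fixed $j\in\mathbb Z$,
$$\lim_{r\to\infty}\limsup_{n\to\infty}\mathbb E\Big|\frac{M_{h+j}}{\mu^{h+j}}-Y_r\,H\Big(\frac{d^{h+j}}nW_r\Big)\Big|=0 .$$

**Lemma B.4 (Margins at all distances).** Let $X_z=\Delta_z^2/I_z$, with $0/0=0$. Then:

(a) $\mathbb E\sup_zM_z^2\le C\mu^{2h}$.

(b) For $Z=n^{o(1)}$ and $J\ge1$, $\ \mathbb E\sum_{z\le Z,\,|z-h|>J}|M_z|\le(C/J+o(1))|\mu|^h$.

(c) $\mathbb E\sum_{1\le z\le\infty}X_z\le C\theta^h$.

### Proof of Lemma 4.4

Work along a subsequence with $d^h/n\to s$. Regard $g$ as the vector $(g_{z-h})_{z=1}^Z$. Note that $k^{-1/2}=o(|\varepsilon|)$.

**Step 1: average margins.** Let $\Gamma_z=\frac1n\sum_uy_uM_z(u)$. Lemma B.3 approximates $\Gamma_{h+j}/\mu^{h+j}$ in $L^1$ by
$$\frac1n\sum_uy_uY_r(u)H(sd^jW_r(u)).$$
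Apply the local limit and then let $r\to\infty$. This gives $\Gamma_{h+j}/\mu^h\to g_j$ in probability. By Lemma B.1(a),
$$\mu^jg_j=\kappa\mu^{2j}\,\mathbb E[WH(sd^jW)]>0 .$$
Lemma B.4(b) and Fatou's lemma give $\sum_{|j|>J}|g_j|\le C/J$. Using Lemma B.4(b) once more,
$$\|\Gamma/\mu^h-g\|_1=o_P(1). \tag{6}$$

Since $\bar\Delta(z)=\Gamma_z-\Gamma_{z-1}$, the sequence $\bar\Delta(h+j)/\mu^h$ converges in $\ell^1$, in probability, to $(g_j-g_{j-1})_j$. This limit is summable, is not identically zero, and sums to zero. It thus has entries of both signs, so $z_m-h$ is tight whatever the sign of $\mu^h$. Every subsequence has a further subsequence on which $d^h/n$ converges, so $z_m=h+O_P(1)$.

**Step 2: sampling the seeds.** Let $K=|\mathcal L|=k+O_P(\sqrt k)$ and $K_u=|\mathcal L\setminus\{u\}|$. Define the vectors
$$S(u)=\sum_{v\in\mathcal L\setminus\{u\}}y_vp_{uv},\qquad q(u)=\frac1{K_u}\sum_{v\in\mathcal L\setminus\{u\}}p_{uv},\qquad \psi(u)=\frac{S(u)}{K_u}-\bar y_uq(u).$$
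Given $(G,y)$, the process $S_z(u)-\gamma(M_z(u)-y_u)$ is a martingale in $z$ with variance at most $k$. By Doob's inequality, its maximal absolute value has mean at most $2\sqrt k$. Also $\mathbb E(K_u\bar y_u)^2\le k$. Therefore
$$\|\psi(o)-M/n\|_\infty=O_P(k^{-1/2})=o_P(|\varepsilon|). \tag{7}$$

Let $w(u)=(\|S(u)\|_\infty+K_u|\bar y_u|)/k$. The same estimates and Lemma B.4(a) give $\mathbb Ew(u)\le C|\varepsilon|$. Since $w(u)$ is independent of the event $u\in\mathcal L$,
$$\frac1k\sum_{u\in\mathcal L}w(u)=O_P(|\varepsilon|),\qquad \omega:=\frac1K\sum_{u\in\mathcal L}\|\psi(u)\|_\infty=O_P(|\varepsilon|). \tag{8}$$

**Step 3: the initial gradient.** Put $\hat g=K^{-1}\sum_{u\in\mathcal L}y_u\psi(u)$ and $y_{\mathcal L}=\sum_{u\in\mathcal L}y_u$. Because distance is symmetric,
$$K(K-1)\hat g_z=\sum_{u\in\mathcal L}y_uS_z(u)-\frac{y_{\mathcal L}}{K-1}\sum_{u\in\mathcal L}S_z(u)+\sum_{u\in\mathcal L}q_z(u).$$
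By (8), the last two terms are $O_P(k^{3/2}|\varepsilon|+k)$, uniformly in $z$.

Given $(G,y)$, the first term is a quadratic form in the independent seed indicators, with mean $k^2(\Gamma_z-1)/n$. Centering the indicators splits its fluctuation into orthogonal linear and quadratic parts. Its variance is therefore at most
$$4\gamma^3\sum_u(|M_z(u)|+1)^2+2\gamma^2n^2 .$$
By Lemma B.4(a), this has expectation at most $C(k^3\varepsilon^2+k^2)$.

Divide by $k^2$ and sum over $z\le Z$. The total error is $O_P(Z|\varepsilon|/\sqrt k+Z/k)=o_P(|\varepsilon|)$, because $k\ge n^\beta$ and $Z=n^{o(1)}$. Together with (6), this gives
$$\|\hat g/\varepsilon-g\|_1=o_P(1). \tag{9}$$

**Step 4: the trajectory.** Set $\tilde b_z=e^{b_z+\dots+b_Z}-e^{b_{z+1}+\dots+b_Z}$. Telescoping gives $e^{\langle b,p_{uv}\rangle}=1+\langle\tilde b,p_{uv}\rangle$. The values in (1) are centered, so
$$F_b(u)=\frac{\langle\tilde b,\psi(u)\rangle}{1+\langle\tilde b,q(u)\rangle}, \tag{10}$$
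and the denominator is positive.

Suppose $\|b\|_1\le1/10$. Then $\|\tilde b-b\|_1\le C\|b\|_1^2$. The attention weights are within a factor $e^{1/5}$ of uniform, so $|F_b(u)|\le e^{1/5}-1<1$ and every hinge is active. Differentiating (1) gives
$$\partial_{b_z}F_b(u)=\frac{\psi_z(u)+\sum_i\tilde b_i\psi_{\min(i,z)}(u)}{1+\langle\tilde b,q(u)\rangle}-F_b(u)\sum_{v\in\mathcal L\setminus\{u\}}\operatorname{softmax}_v(\langle b,p_{uv}\rangle)\,(p_{uv})_z .$$
Consequently,
$$\|\nabla F_b(u)-\psi(u)\|_\infty\le C\|b\|_1\|\psi(u)\|_\infty .$$

Each step thus moves $b$ by at most $C\eta Z\omega$ in $\ell^1$. By (8) and induction, with probability tending to one, all iterates satisfy $\|b^{(t)}\|_1\le C\eta TZ\omega=o_P(1)$. Summing the gradient errors,
$$\|b^{(T)}-\eta T\hat g\|_1\le C(\eta TZ\omega)^2=o_P(\eta T|\varepsilon|),$$
where we used $\eta TZ^2|\varepsilon|\to0$. With (9), this proves the lemma. It also shows that
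$$\|\tilde b^{(T)}/(\eta T\varepsilon)-g\|_1=o_P(1). \tag{11}$$
∎

### Proof of Theorem 4.2

It suffices to consider subsequences with $d^h/n\to s$. By (7), (11) and Lemma B.4(a),
$$\frac{\langle\tilde b^{(T)},\psi(o)\rangle}{\eta T\varepsilon^2}=\sum_{z=1}^Zg_{z-h}\frac{M_z}{\mu^h}+o_P(1). \tag{12}$$
This uses only Hölder's inequality, so it holds whether or not the test graph is the training graph. By (10), the left side has the sign of $F:=F_{b^{(T)}}(o)$.

The terms with $|z-h|>J$ have total expected absolute value at most $C/J$. By Lemma B.3 and the local limit, the sum of the other terms converges in law, jointly with $y_o$, to $Y\Phi_J$, where
$$\Phi_J=\sum_{|j|\le J}\mu^jg_jH(sd^jW)\ge g_0H(sW)>0 .$$
For every $\delta>0$, it follows that
$$\liminf_n\mathbb P(y_oF>0)\ge\mathbb P\big(y_oYg_0H(sW)>2\delta\big)-\frac C{J\delta}.$$
Letting $J\to\infty$ and then $\delta\to0$ gives $\liminf\mathbb P(y_oF>0)\ge\mathbb P(y_oY>0)$. In the same way, $\liminf\mathbb P(y_oF<0)\ge\mathbb P(y_oY<0)$.

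If $I_r=0$ and the radius-$r$ ball has no seed, then attention is uniform and $F=0$. For fixed $r$, this ball contains a seed with probability $o(1)$. The local limit and Lemma B.1(b) therefore give $\liminf\mathbb P(F=0)\ge\mathbb P(Y=0)$.

The three lower bounds sum to one, so all three probabilities converge. The accuracy tends to $A_*$, which Lemma B.1(c) bounds from below. ∎

### Proof of Theorem 4.3

**(a)** Let $d_H(P,P')^2=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. The metric $d_H$ dominates total variation. Its square is subadditive over products and is at most the $\chi^2$-divergence.

The likelihood ratio of $\mathrm{Bin}(i-1,\gamma)$ to $\mathrm{Bin}(i,\gamma)$ at $x$ is $(i-x)/(i(1-\gamma))$. Their $\chi^2$-divergence is therefore $\gamma/(i(1-\gamma))\le2\gamma/i$. For $a<a'$, the triangle inequality gives
$$d_H\big(\mathrm{Bin}(a,\gamma),\mathrm{Bin}(a',\gamma)\big)^2\le2\gamma\Big(\sum_{i=a+1}^{a'}i^{-1/2}\Big)^2\le8\gamma(\sqrt{a'}-\sqrt a)^2\le8\gamma\frac{(a'-a)^2}{a+a'} .$$

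Condition on $G$, $o$ and the unordered pair $\{y,-y\}$. The two labelings are equally likely and give opposite values to $y_o$. Under $y$, the counts $L_z^\pm$ are independent with laws $\mathrm{Bin}((I_z\pm\Delta_z)/2,\gamma)$. Under $-y$, the two laws in each shell are exchanged. The squared Hellinger distance between the two laws of $\Pi$ is thus at most $16\gamma\sum_zX_z$. By Jensen's inequality and Lemma B.4(c), the accuracy is at most
$$\frac12+2\Big(\gamma\,\mathbb E\sum_zX_z\Big)^{1/2}\le\frac12+C\sqrt{k/k_*}.$$

**(b)** Fix $r$ and modify the experiment in two ways. First, delete all seeds within distance $r$. Second, after exposing $\mathcal F_r$, draw the remaining labels uniformly instead of from (2).

The first change costs at most $C\gamma d^r=o(1)$ in total variation. By Hellinger subadditivity, the second costs at most $C\sqrt n\,\mathbb E|\tau_{r-1}|=o(1)$.

In the modified experiment, $\Pi$ can be generated from $(I_0,\dots,I_r,\Delta_r)$ and independent randomness. By the local limit, every distance rule therefore has accuracy at most $A_r+o(1)$. Let $r\to\infty$ and apply Lemma B.1(c). ∎

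## C Proofs of the Key Lemmas

### Proof of Lemma B.1

The martingale and second-moment arguments here are classical (Kesten and Stigum, 1966; Evans et al., 2000). Given the first $r$ generations, the numbers of nodes of each sign in generation $r+1$ are independent Poisson variables with means $(dI_r\pm\mu\Delta_r)/2$. Hence $I_{r+1}$ and $\Delta_{r+1}$ have conditional means $dI_r$ and $\mu\Delta_r$, and both have conditional variance $dI_r$.

It follows that $I_r/d^r$ and $\Delta_r/\mu^r$ are $L^2$-bounded martingales, with
$$\mathbb E\Delta_r^2/\mu^{2r}=\sum_{i=0}^r\theta^{-i}\le\frac\theta{\theta-1}.$$
Call their limits $W'$ and $Y'$, so that $\mathbb EW'=1$. Summing geometric series gives $W=\frac d{d-1}W'$ and $Y=\frac\mu{\mu-1}Y'$. Both factors are positive because $|\mu|>1$.

**(a)** Given the unlabeled tree, $y_o\Delta_r$ has mean $\lambda^rI_r$. Divide by $\mu^r$ and pass to the limit.

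**(b)** Extinction implies $Y=0$. Conversely, given the first $r$ generations, $\mu^rY'$ is a signed sum of $I_r$ independent copies of $y_oY'$. This variable is not constant, since it has mean one and vanishes on extinction. By the Kolmogorov–Rogozin inequality, every atom of such a sum has mass at most $C/\sqrt{I_r}$. Since $I_r\to\infty$ almost surely on survival, $Y\ne0$ almost surely on survival.

**(c)** The law of $I_{z+1}$ given the past depends only on $I_z$. Condition on $I_0,\dots,I_r$, all positive, and put $D_z=\operatorname{sgn}(\lambda)^z\Delta_z$. Then $(D_z)$ is a Markov chain in which $D_{z+1}$ is a sum of $I_{z+1}$ independent signs with mean $|\lambda|D_z/I_z$.

These binomial transition matrices have nonnegative $2\times2$ minors. By the Cauchy–Binet formula, so does their product. Writing $P_\pm$ for the law of $D_r$ given $y_o=\pm1$, we obtain
$$P_+(x)P_-(-x)\ge P_+(-x)P_-(x)\qquad\text{for }x>0 .$$
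By sign symmetry, this says that $P_+(x)\ge P_-(x)$. Thus $\operatorname{sgn}D_r$ is an optimal rule. When $I_r=0$, a fair coin is optimal. By (b), $A_r\to A_*$.

Finally, let $\alpha=\mathbb E[y_o\mid I_0,\dots,I_r,\Delta_r]$. By Cauchy–Schwarz,
$$2A_r-1=\mathbb E|\alpha|\ge\mathbb E\alpha^2\ge\frac{(\mathbb Ey_o\Delta_r)^2}{\mathbb E\Delta_r^2}\ge1-\frac1\theta .$$
∎

### Proof of Lemma B.2

Let $\pi_z=e^{-d_n\rho_z}\cosh\tau_z\in[e^{-d_n},1]$. By (2) and (3), a remaining node avoids $\mathcal N_{z+1}$ with conditional probability $\pi_z/\pi_{z-1}$. Hence
$$R_z=U_z/\pi_{z-1}-n$$
is a martingale. It is a two-type version of the usual Reed–Frost epidemic martingale. By (2),
$$Q_z=M_z-U_z\tanh\tau_{z-1}=\mathbb E\Big[\sum_vy_v\,\Big|\,\mathcal F_z\Big]$$
is also a martingale. We have $|Q_0|=|R_0|=1$.

Put $a_{z+1}=(1-\rho_{z+1})\tanh(\tau_z)/\tau_z$, reading the quotient as 1 when $\tau_z=0$. Rearranging the definitions gives the exact identities
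$$B_{z+1}=n(1-\pi_z)-\pi_zR_{z+1},\qquad M_{z+1}=\mu_na_{z+1}M_z+Q_{z+1}.$$
Set $e_z=|Q_z|+|R_z|+C_0$, where the constant $C_0$ absorbs the replacement of $d_n,\mu_n$ by $d,\mu$. Then (4) and (5) follow from $0\le\cosh\tau-1\le C\tau^2$ and $0\le1-\tanh(\tau)/\tau\le\tau^2$, valid for $|\tau|\le|\mu_n|$.

For a remaining node $v$, let $\xi_v=\mathbb 1\{v\in\mathcal N_{z+1}\}$. The increments of $Q$ and $R$ are the conditionally centered versions of
$$\sum_v\xi_v(y_v+\tanh\tau_z)\qquad\text{and}\qquad-\sum_v\xi_v/\pi_z .$$
The summands are conditionally independent and bounded by $C\xi_v$. By (3), $\sum_v\mathbb E[\xi_v\mid\mathcal F_z]\le2dI_z$. Each increment therefore has conditional variance at most $CI_z$, and conditional moment generating function at most $e^{Cx^2I_z}$ for $|x|\le1$.

The variance bound and $\mathbb EI_z\le d^z$ give $\|e_z\|_2\le Cd^{z/2}$. Iterating (4) and (5), with $\sqrt d<|\mu|$, gives the bounds on $\|B_z\|_2$ and $\|M_z\|_2$.

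For $|x|\le1$, the process $\exp(xQ_z-Cx^2B_{z-1})$ is a supermartingale, with $B_{-1}=0$. The same holds for $R$. If $\mathcal E_m$ fails and $m$ is large, there are $\ell\in\{m,2m,4m,\dots\}$ and $z$ such that $B_z\le2\ell$ and $\max(|Q_{z+1}|,|R_{z+1}|)>\ell^\nu/3$. For each $\ell$, the maximal inequality with $x=\pm c\ell^{\nu-1}$ bounds the probability of this event by $C\exp(-c\ell^{2\nu-1})$. Summing over $\ell$ finishes the proof. ∎

### Proof of Lemma B.3

Let $z=h+j$, and put $x_i=W_rd^i/n$ for $i\in\mathbb Z$, so that $x_r=\rho_r$. For $i\ge r$, let $\delta_i=\mathbb E|\rho_i-\varphi(x_i)|$. Lemma B.2 and the properties of $\varphi$ give
$$\delta_r\le Cd^{2r}/n^2,\qquad \delta_{i+1}\le d\delta_i+C\mu^{2i}/n^2+Cd^{i/2}/n .$$
Therefore
$$\delta_i\le C\frac{d^i}n\Big(\frac{d^r+\theta^i}n+d^{-r/2}\Big).$$
Since $\theta^h=o(n)$, we get $\sum_{r<i\le z}\delta_i\le Cd^{j-r/2}+o(1)$. We also have $\sum_{0\le i\le z}\mathbb E(M_i/n)^2=o(1)$ and $\mathbb E\sum_{i\le r}x_i=o(1)$.

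Compare $P=\prod_{i=r+1}^za_i$ with $H(x_z)=\prod_{i\le z}(1-\varphi(x_i))$ factor by factor. All factors lie in $[0,1]$, so (5) gives
$$\mathbb E|P-H(x_z)|^2\le\mathbb E|P-H(x_z)|\le Cd^{j-r/2}+o(1).$$
Iterating (5) also gives
$$\mathbb E|M_z/\mu^z-Y_rP|\le\sum_{i>r}\mathbb Ee_i/|\mu|^i\le C\theta^{-r/2}.$$
Since $\|Y_r\|_2\le C$, the lemma follows by Cauchy–Schwarz. ∎

### Proof of Lemma B.4

Let $\Lambda$ be the least integer $m\ge m_0$ for which $\mathcal E_m$ holds, where $m_0$ is a large constant. By Lemma B.2, each moment of $\Lambda$ is bounded uniformly in $n$. The event
$$\mathcal G=\{\Lambda\le(\log n)^{2/(2\nu-1)}\}$$
fails with probability at most $Ce^{-c\log^2n}$. All quantities in the lemma are at most $n^2$, so the complement of $\mathcal G$ contributes $o(1)$ to their expectations.

Since $f(1-1/d)>1-1/d$, we can fix $\rho_*>1-1/d$ with $f(\rho_*)>\rho_*$. Let $z_1$ be the first $z$ with $\rho_z\ge\rho_*$. It is a stopping time, possibly infinite.

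**Step 1: growth.** Work on $\mathcal G$. If $B_z<\Lambda$ for all $z$, then $|M_z|\le\Lambda$ and $\sum_{z<\infty}X_z\le\Lambda$, so (14) and (15) below are immediate.

Otherwise, let $z_0$ be the first $z$ with $B_z\ge\Lambda$. Then $z_0\le\Lambda$, $B_{z_0}\le C\Lambda$, and $e_{z+1}\le B_z^\nu$ for $z\ge z_0$. Compare $B_{z_0+i}$ with the sequence defined by $x_0=B_{z_0}$ and $x_{i+1}=dx_i+x_i^\nu$. Since $x_i\ge d^i$, we have $x_{i+1}\le dx_i(1+d^{-i(1-\nu)})$. Thus $B_{z_0+i}\le C\Lambda d^i$. By (5) and $d^\nu<|\mu|$,
$$|M_{z_0+i}|\le C\Lambda|\mu|^i\qquad(i\ge0). \tag{13}$$

For a lower bound on growth, (4) and $|M_z|\le B_z$ give
$$B_{z+1}\ge dB_z\big(1-C\rho_z-B_z^{\nu-1}\big)\qquad(z\ge z_0).$$
Choose $c_0\in(0,\rho_*)$ small and $m_0$ large, so that the factor in parentheses is at least $d^{-1/2}$ while $\rho_z\le c_0$. During this phase $B_z$ grows by a factor of at least $\sqrt d$ per step. The sums of $\rho_z$ and of $B_z^{\nu-1}$ over the phase are therefore bounded, and the product of the factors is bounded below. Hence $B_{z_0+i}\ge cd^i$ up to the end of the phase, which occurs by time $z_0+h+C$.

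For any bounded number of further steps, (13) gives $M_z/n=o(1)$. By concavity, $f(x)-x$ is bounded away from zero on $[c_0,\rho_*]$. So (4) gives $\rho_{z+1}\ge\rho_z+c$ until $\rho_*$ is reached. We conclude that
$$z_1\le z_0+h+C,\qquad I_{z_0+i}\ge cd^i\quad(1\le i\le z_1-z_0).$$
Combining this with (13), and using $X_z\le I_z$ for $z\le z_0$,
$$\sum_{z\le z_1,\ z<\infty}X_z\le C\Lambda^2\theta^h. \tag{14}$$

**Step 2: contraction of the margin.** For $z\ge z_1$, (5) gives $|M_{z+1}|\le|\lambda||M_z|+n^\nu$. With (13), this shows that on $\mathcal G$, for all $z$,
$$|M_z|\le C\Lambda|\mu|^h|\lambda|^{(z-h-\Lambda)_+}+Cn^\nu. \tag{15}$$
Part (a) follows because $n^\nu\le n^{-c}|\mu|^h$.

For (b), note that $|\lambda|^{(j-\Lambda)_+}\le C\Lambda^2/j^2$ for $j\ge1$. The terms with $h+J<z\le Z$ thus contribute at most $C|\mu|^h\mathbb E\Lambda^3/J+CZn^\nu$. By Lemma B.2, the terms with $z<h-J$ contribute at most $C|\mu|^{h-J}$. This proves (b).

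**Step 3: the last shells.** Condition on $\mathcal F_z$, with $z\ge z_1$ and $I_z>0$. Put $A=d_nI_z/n$ and $D=\mu_n\Delta_z/n$, so that $|D|<A$. By (2) and (3), given the set $\mathcal N_{z+1}$, its labels are independent with mean
$$\alpha=\tanh\Big(-\tau_{z-1}+\frac12\log\frac{1-e^{-A-D}}{1-e^{-A+D}}\Big).$$
Since $(1-e^{-x})/x$ is decreasing, the second term has absolute value at most $\operatorname{artanh}(|D|/A)$. Therefore $|\alpha|\le|\tau_{z-1}|+|\Delta_z|/I_z$. Equations (2) and (3) also give
$$\mathbb E[I_{z+1}\mid\mathcal F_z]\le d_n(1-\rho_*)\,I_z\,(1+|\tau_{z-1}|). \tag{16}$$

Fix $\delta>0$ and $\chi<1$ such that $d_n(1-\rho_*)(1+\delta)\le\chi$ for large $n$. For $0\le x\le1$ and $0\le t\le|\mu_n|$, we have $(1+t)(t+x)^2\le(1+\delta)x^2+Ct^2$. Since $\mathbb E[X_{z+1}\mid\mathcal F_z]\le1+\alpha^2\,\mathbb E[I_{z+1}\mid\mathcal F_z]$, it follows that on $\{z\ge z_1\}$,
$$\mathbb E[X_{z+1}\mid\mathcal F_z]\le\mathbb 1\{I_z>0\}+\chi X_z+CI_z\tau_{z-1}^2 .$$
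Let $N$ count the finite $z\ge z_1$ with $I_z>0$. Summing over $z$ gives
$$(1-\chi)\,\mathbb E\sum_{z_1<z<\infty}X_z\le\mathbb E[X_{z_1};\,z_1<\infty]+\mathbb EN+Cn\,\mathbb E\sup_z\tau_z^2. \tag{17}$$
The first term on the right is $O(\theta^h)$ by (14). The last is $O(\mu^{2h}/n)=O(\theta^h)$ by part (a).

To bound $\mathbb EN$, let $\zeta$ be the first $z$ with $|\tau_z|>\delta$. By (16) and induction,
$$\mathbb E[I_{z_1+i};\ z_1<\infty,\ z_1+i\le\zeta]\le n\chi^i .$$
By (15), $\zeta=\infty$ on $\mathcal G$. Hence $\mathbb EN\le\sum_i\min(1,n\chi^i)+o(1)=O(\log n)$, and the right side of (17) is $O(\theta^h)$.

Finally, given $\mathcal F_n$, the unreachable nodes have independent labels with mean $-\tanh\tau_{n-1}$. Thus
$$\mathbb EX_\infty\le1+n\,\mathbb E\sup_z\tau_z^2\le C\theta^h .$$
Together with (14) and (17), this proves (c). ∎
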